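\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\sc Remark}

\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CT}{\mathcal{C}om\mathcal{T}riass}
\newcommand{\Perm}{\mathcal{P}erm}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\triangleleft}
\newcommand{\Barg}{\mathsf{B}}

\title{Games as operations: \\ a short proof of the presentation of the operad of cooperative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

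\begin{document}

\begin{abstract}
The aim of this note is to give a short, self-contained proof of a theorem of Laplace Mermoud and Roca i Lucio: finite cooperative games, in which the empty coalition has worth zero, form an operad, and the M\"obius transform identifies it with the operad of commutative triassociative algebras. We turn each game into an operation on these algebras by homogenizing Owen's multilinear extension. One computation shows that composing games amounts to substituting operations, and it yields both the operad axioms and the presentation. No description of the free algebras, normal form or dimension count is needed to obtain the isomorphism.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

\subsection*{Compound games}
A cooperative game on a finite set $N$ of players assigns a real number $v(S)$ to each coalition $S \subseteq N$, with $v(\emptyset)=0$. A player often stands for a group whose members play a game of their own, and one then wants to merge the two levels into a single game. Shapley did this for simple games \cite{Shapley64}. Owen did it for non-negative games with normalized components \cite{Owen64}, and later showed that his composition corresponds to the substitution of \emph{multilinear extensions}
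\begin{equation}\label{eq: Owen}
\sum_{S \subseteq N} v(S) \prod_{j \in S} p_j \prod_{j \in N \setminus S} (1-p_j)
\end{equation}
into one another \cite{Owen72}.

\subsection*{The operad of games and its presentation}
Laplace Mermoud and Roca i Lucio \cite{LMRL} found a bilinear composition which applies to all games. If $\alpha$ and $\beta$ are games on disjoint sets $A$ and $B$, and $i \in A$, their composite is the game on $(A \setminus \{i\}) \cup B$ given by
\begin{equation}\label{eq: composition}
(\alpha \circ_i \beta)(S \cup T) \coloneqq \beta(B)\,\alpha(S) + \partial_i\alpha(S)\,\beta(T)~,
\qquad S \subseteq A \setminus \{i\},\quad T \subseteq B~,
\end{equation}
where $\partial_i \alpha(S) = \alpha(S \cup \{i\}) - \alpha(S)$. Their main result determines the algebraic structure which this formula defines on the collection $\G$ of all games. It comes in two parts, Theorems A and B of \cite{LMRL}.

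\begin{theoremintro}[Theorem \ref{thm: operad}]
With the compositions \eqref{eq: composition}, the collection $\G$ is a unital symmetric operad in real vector spaces.
\end{theoremintro}

The second part involves Vallette's operad $\CT$ \cite{Vallette}, which is defined by two binary generators $\mu,\nu$ and the relations recalled in Definition \ref{def: trialgebra}.

\begin{theoremintro}[Theorem \ref{thm: presentation}]
There is an isomorphism of operads $\G \cong \CT$, given by the M\"obius transform, under which the $2$-player bargaining game corresponds to $\mu$ and the $2$-player game with dictator $1$ corresponds to $\nu$.
\end{theoremintro}

We reprove both statements in full. The results of \cite{LMRL} on solution concepts, and on suboperads other than that of additive games, are not considered here.

\subsection*{Games as operations}
In an algebra over $\CT$, the operation $\nu(a,b)$ can be written as a product $a\,\eps(b)$, where $\eps$ is an idempotent endomorphism of a larger commutative algebra. We replace the constant $1$ in the $j$-th factor of \eqref{eq: Owen} by $\eps(x_j)$, and set
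\[
\Phi(v) \coloneqq \sum_{S \subseteq N} v(S) \prod_{j \in S} x_j \prod_{j \in N \setminus S} \big(\eps(x_j)-x_j\big)~.
\]
This expression is linear in each variable, whereas \eqref{eq: Owen} is only affine, and it is an element of $\CT$. A three-line computation gives $\Phi(\alpha \circ_i \beta) = \Phi(\alpha) \circ_i \Phi(\beta)$. The map $\Phi$ is injective because $\Phi(v)$ specializes to \eqref{eq: Owen}, which proves Theorem A. It is surjective because its image contains $\mu$ and $\nu$, which proves Theorem B. The M\"obius transform appears when the parentheses are expanded.

\subsection*{Comparison with earlier work}
In \cite{LMRL}, the operad axioms are verified one at a time, with the help of a formula for the derivatives of a composite game. A morphism $\CT \to \G$ is then obtained by checking the relations on games. Its bijectivity is deduced from the explicit description of $\CT$ in \cite[Theorem 14]{Vallette}, which in turn rests on a construction of the free algebras. A separate computation with unanimity games relates it to the M\"obius transform. That computation could also replace the verification of the axioms, since non-empty subsets are known to form an operad (see \cite{Vallette}, or the power-set construction in \cite{Vallee}). The presentation would still require Vallette's theorem, or another construction of the free algebras such as Kolesnikov's \cite[Theorem 3.1]{Kolesnikov}.

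\medskip

Our map goes in the opposite direction. Its target is an operad generated by $\mu$ and $\nu$ by definition, so no axiom or relation has to be checked on games, and no model of the free algebras has to be built. Vallette's description is recovered as a consequence.

\medskip

Two ingredients are borrowed. The first is Owen's substitution theorem, which is related to \eqref{eq: composition}, for normalized games, in \cite[Section 2.4]{LMRL}. The second comes from Gubarev and Kolesnikov \cite{GK13,GK14}. Our Lemma \ref{lemma: envelope} is a unital variant of the commutative case of their embedding theorem \cite[Theorem 2.13]{GK14}, and the two-dimensional algebra used in Lemma \ref{lemma: injective} is \cite[Example 2.3]{GK14}. We prove what we need of these results. The contribution of this note is the homogenized formula and the deduction of both theorems from it.

\section{Recollections on games and on commutative trialgebras}

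This section fixes the notation and contains only definitions and standard conventions.

\subsection{Games}
Player sets are finite and non-empty; both operads considered below are zero in arity $0$.

\begin{definition}[Cooperative game]
A \emph{game} on $N$ is a function $v\colon 2^N \to \R$ such that $v(\emptyset)=0$. These functions form a vector space $\G(N)$. A bijection $\sigma\colon N \to N'$ relabels $v$ into the game $S \mapsto v(\sigma^{-1}(S))$ on $N'$.
\end{definition}

For $\emptyset \neq U \subseteq N$, the \emph{unanimity game} $u_U$ is worth $1$ on the coalitions containing $U$ and $0$ on the others. The \emph{trivial game} $\mathbf{1}$ is the unanimity game with a single player. On $\{1,2\}$, the \emph{dictator games} are $d_1 = u_{\{1\}}$ and $d_2 = u_{\{2\}}$, and the \emph{bargaining game} is $\Barg = u_{\{1,2\}}$. The \emph{additive games} are the linear combinations of the $u_{\{j\}}$. The \emph{M\"obius transform} of $v$ is
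\[
m^v(U) \coloneqq \sum_{S \subseteq U} (-1)^{|U \setminus S|}\, v(S)~.
\]

\subsection{Commutative trialgebras and their operad}
We index the inputs of operations by finite sets. An operad thus consists of vector spaces $\mathcal{P}(N)$ with relabelling maps, bilinear compositions $\circ_i$ and a unit, subject to the sequential, parallel, equivariance and unit axioms. Numbering the inputs gives the usual definition in terms of $\mathbb{S}$-modules, see \cite[Chapter 5]{LV}.

\begin{definition}[Commutative trialgebra, \cite{Vallette}]\label{def: trialgebra}
A \emph{commutative trialgebra}, or commutative triassociative algebra, is a real vector space $E$ with two bilinear operations $\mu(a,b) = ab$ and $\nu(a,b) = a \tl b$, such that $\mu$ is commutative and associative and
\begin{align}
(a \tl b) \tl c &= a \tl (b \tl c) = a \tl (c \tl b)~, \tag{T1}\label{T1}\\
a \tl (bc) &= a \tl (b \tl c)~, \tag{T2}\label{T2}\\
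(ab) \tl c &= a\,(b \tl c)~. \tag{T3}\label{T3}
\end{align}
The operad $\CT$ is the one generated by $\mu$ and $\nu$ subject to these relations. The operad $\Perm$ is generated by $\nu$ alone, subject to \eqref{T1}.
\end{definition}

As for any operad, $\CT(N)$ is the multilinear part of the free algebra on variables $(x_j)_{j \in N}$. Its elements are the linear combinations of expressions in $\mu$ and $\nu$ using each variable once, modulo the relations. The composition $\circ_i$ is substitution for $x_i$, bijections rename the variables, and the unit is a single variable.

\section{The operad structure on cooperative games}

We associate to each game an operation on commutative trialgebras. We show that this assignment respects compositions and is injective, so that games inherit the operad axioms.

\subsection{The operation associated to a game}
The relations of Definition \ref{def: trialgebra} say that $a \mapsto a \tl b$ behaves like multiplication by a scalar.

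\begin{lemma}\label{lemma: envelope}
Let $E$ be a commutative trialgebra. Then $(E,\mu)$ is a subalgebra of a unital commutative associative algebra $E^+$, equipped with an algebra endomorphism $\eps$ such that
\[
\eps \circ \eps = \eps \qquad \text{and} \qquad a \tl b = a\,\eps(b) \quad \text{for all } a,b \in E~.
\]
\end{lemma}

\begin{proof}
For $b \in E$, let $\eps(b) \in \mathrm{End}_\R(E)$ be the operator $a \mapsto a \tl b$, and let $K$ be the unital algebra generated by these operators. Relation \eqref{T1} reads
\begin{equation}\label{eq: operators}
\eps(c)\,\eps(b) = \eps(b \tl c) = \eps(c \tl b)~,
\end{equation}
so $K$ is commutative and $\eps\colon E \to K$ is $K$-linear. By \eqref{T2}, $\eps(bc) = \eps(b)\eps(c)$. By \eqref{T3}, the commutative product $\mu$ is $K$-bilinear. Thus $E$ is a non-unital $K$-algebra and $\eps\colon E \to K$ is a morphism of $K$-algebras. Let $E^+ = K \oplus E$ be the $K$-algebra obtained by adjoining a unit, and extend $\eps$ by the identity of $K$.
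\end{proof}

\begin{definition}[Homogeneous extension]
Let $v \in \G(N)$ and let $a = (a_j)_{j \in N}$ be a family in a commutative trialgebra $E$. In $E^+$, we set
\[
w_S(a) \coloneqq \prod_{j \in S} a_j \prod_{j \in N \setminus S} \big(\eps(a_j) - a_j\big)
\qquad \text{and} \qquad
f_v(a) \coloneqq \sum_{S \subseteq N} v(S)\, w_S(a)~.
\]
\end{definition}

If $S \neq \emptyset$, one obtains $w_S(a)$ from $\prod_{j \in S} a_j \in E$ by applying in turn the maps
\begin{equation}\label{eq: step}
z \longmapsto z \tl a_j - z\,a_j~, \qquad j \in N \setminus S~.
\end{equation}
Since $v(\emptyset) = 0$, it follows that $f_v$ is a multilinear expression in $\mu$ and $\nu$, the same for every $E$. Taking the free algebra on $x = (x_j)_{j \in N}$, we get a linear map
\[
\Phi\colon \G(N) \longrightarrow \CT(N)~, \qquad \Phi(v) \coloneqq f_v(x)~.
\]
It sends $\mathbf{1}$ to the unit. It commutes with relabellings, because the order of the factors in $w_S$ does not matter.

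\subsection{Composition of games is substitution of operations}
Here is the computation on which both theorems rest.

\begin{proposition}\label{prop: substitution}
For all $\alpha \in \G(A)$, $\beta \in \G(B)$ and $i \in A$, we have
\[
\Phi(\alpha \circ_i \beta) = \Phi(\alpha) \circ_i \Phi(\beta)~.
\]
\end{proposition}

\begin{proof}
Let $a$ and $b$ be families indexed by $A \setminus \{i\}$ and $B$ in a commutative trialgebra, and put $y = f_\beta(b)$. The endomorphism $\eps$ kills each factor $\eps(b_j) - b_j$, hence each $w_T(b)$ with $T \neq B$. Therefore
\begin{equation}\label{eq: eps}
\eps(y) = \beta(B) \prod_{j \in B} \eps(b_j) = \beta(B) \sum_{T \subseteq B} w_T(b)~,
\end{equation}
where the second equality comes from writing $\eps(b_j) = b_j + (\eps(b_j) - b_j)$ and expanding. Now place $y$ in the $i$-th input of $f_\alpha$, and pair each coalition $S \subseteq A \setminus \{i\}$ with $S \cup \{i\}$:
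\begin{align*}
f_\alpha(a,y)
&= \sum_{S} w_S(a)\, \big[\alpha(S)\,(\eps(y) - y) + \alpha(S \cup \{i\})\, y\big] \\
&= \sum_{S} w_S(a)\, \big[\alpha(S)\,\eps(y) + \partial_i\alpha(S)\, y\big] \\
&= \sum_{S} \sum_{T \subseteq B} \big[\beta(B)\,\alpha(S) + \partial_i\alpha(S)\,\beta(T)\big]\, w_S(a)\,w_T(b)~.
\end{align*}
As $w_S(a)\,w_T(b) = w_{S \cup T}(a,b)$, this is $f_{\alpha \circ_i \beta}(a,b)$.
\end{proof}

\begin{lemma}\label{lemma: injective}
The map $\Phi$ is injective.
\end{lemma}

\begin{proof}
Equip $\R^2$ with the coordinatewise product and with $a \tl b = \chi(b)\,a$, where $\chi$ is the second coordinate. This is a commutative trialgebra: every term of \eqref{T1} and \eqref{T2} equals $\chi(b)\chi(c)\,a$, and both sides of \eqref{T3} equal $\chi(c)\,ab$.

Evaluate $\Phi(v)$ at $a_j = (p_j,1)$. The map \eqref{eq: step} multiplies the first coordinate by $1-p_j$, so the first coordinate of the result is \eqref{eq: Owen}. When $(p_j)$ is the indicator vector of a coalition $U$, this number is $v(U)$.
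\end{proof}

\begin{theorem}\label{thm: operad}
The compositions \eqref{eq: composition} and the unit $\mathbf{1}$ make $\G$ a unital symmetric operad in real vector spaces, and $\Phi\colon \G \to \CT$ is an injective morphism of operads.
\end{theorem}

\begin{proof}
Formula \eqref{eq: composition} is bilinear and vanishes on the empty coalition. The injective linear map $\Phi$ preserves the compositions, the relabellings and the unit. It thus identifies $\G$ with a suboperad of $\CT$.
\end{proof}

\subsection{Comparison with Owen's composition}
Although it is not needed in the sequel, the same computation gives the total composition.

\begin{corollary}
Let $\alpha \in \G(A)$ and, for each $j \in A$, let $\beta_j \in \G(B_j)$, the sets $B_j$ being disjoint. Inserting every $\beta_j$ into $\alpha$ gives the game
\[
\gamma(S) = \sum_{U \subseteq A} \alpha(U) \prod_{j \in U} \beta_j(S \cap B_j) \prod_{j \in A \setminus U} \big(\beta_j(B_j) - \beta_j(S \cap B_j)\big)~.
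\]
When $\beta_j(B_j) = 1$ for all $j$, this is the formula of \cite{Owen64}.
\end{corollary}

\begin{proof}
Put $y_j = \Phi(\beta_j) = \sum_{T \subseteq B_j} \beta_j(T)\, w_T$. By \eqref{eq: eps},
\[
\eps(y_j) - y_j = \sum_{T \subseteq B_j} \big(\beta_j(B_j) - \beta_j(T)\big)\, w_T~.
\]
Expanding $f_\alpha((y_j)_{j \in A})$ therefore gives $\Phi(\gamma)$, and $\Phi$ is an injective morphism.
\end{proof}

\section{A presentation by generators and relations}

We now observe that $\Phi$ is onto and express it through the M\"obius transform. We then derive the two consequences of this isomorphism stated in \cite{LMRL}.

\subsection{The isomorphism with the operad of commutative trialgebras}
For $\emptyset \neq U \subseteq N$, with $N \setminus U = \{j_1, \dots, j_k\}$, consider the operation
\[
e_U \coloneqq \prod_{j \in U} x_j \prod_{j \in N \setminus U} \eps(x_j)
= \Big(\prod_{j \in U} x_j\Big) \tl x_{j_1} \tl \cdots \tl x_{j_k} ~\in~ \CT(N)~.
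\]

\begin{theorem}\label{thm: presentation}
The map $\Phi\colon \G \to \CT$ is an isomorphism of operads. Its inverse is the unique morphism such that $\mu \mapsto \Barg$ and $\nu \mapsto d_1$. Moreover, the $e_U$ form a basis of $\CT(N)$, and
\[
\Phi(v) = \sum_{\emptyset \neq U \subseteq N} m^v(U)\, e_U~, \qquad \Phi(u_U) = e_U~.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm: operad}, $\Phi$ is injective and its image is a suboperad. This image contains both generators, since
\[
\Phi(\Barg) = x_1x_2 \qquad \text{and} \qquad \Phi(d_1) = x_1\big(\eps(x_2) - x_2\big) + x_1x_2 = x_1 \tl x_2~.
\]
Hence $\Phi$ is an isomorphism with the stated inverse.

Expanding the product that defines $w_S$ gives $w_S(x) = \sum_{U \supseteq S} (-1)^{|U \setminus S|} e_U$ for $S \neq \emptyset$, whence the formula for $\Phi(v)$. The $2^{|N|}-1$ elements $e_U$ thus span $\CT(N) \cong \G(N)$, so they form a basis. Finally, writing $\eps(x_j) = x_j + (\eps(x_j) - x_j)$ in $e_U$ gives $e_U = \sum_{S \supseteq U} w_S(x) = \Phi(u_U)$.
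\end{proof}

\begin{remark}[Vallette's description]
The $e_U$ are the basis of \cite[Theorem 14]{Vallette}. Their composition rule follows from $\eps(e_T) = \prod_{j \in B} \eps(x_j)$, for $\emptyset \neq T \subseteq B$. Namely, $e_S \circ_i e_T$ is $e_{(S \setminus \{i\}) \cup T}$ if $i \in S$, and $e_S$ otherwise. By Theorem \ref{thm: presentation}, unanimity games compose by the same rule.
\end{remark}

\subsection{Generators and additive games}

\begin{corollary}
Every game on $\{1,\dots,n\}$, with $n \geq 2$, is a linear combination of composites of $n-1$ games taken among $\Barg$, $d_1$ and $d_2$.
\end{corollary}

\begin{proof}
It suffices to obtain each $e_U$. Under $\Phi$, the games $\Barg$, $d_1$ and $d_2$ send $(z,x_j)$ to $z\,x_j$, $z\,\eps(x_j)$ and $\eps(z)\,x_j$ respectively. Start from $z = x_1$ and bring in $x_2, \dots, x_n$ in order. Use $d_2$ as long as $j \leq \min U$. After that, use $\Barg$ if $j \in U$ and $d_1$ if $j \notin U$. The result is $e_U$.
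\end{proof}

\begin{corollary}
The natural morphism $\Perm \to \CT$ is injective, and $\Phi$ maps the additive games onto its image. Additive games thus form a suboperad isomorphic to $\Perm$.
\end{corollary}

\begin{proof}
Identity \eqref{eq: operators} only uses \eqref{T1}. In a $\Perm$-algebra, the operators $\eps(b)$ therefore commute, and the operator of a monomial is the product of the operators of its variables. By induction, a monomial equals its leftmost variable acted on by the operators of the other variables. So $\Perm(N)$ is spanned by one element for each $j \in N$. These elements are sent to the $e_{\{j\}} = \Phi(u_{\{j\}})$, which are linearly independent.
\end{proof}

\begin{thebibliography}{LMRL26}

\bibitem[GK13]{GK13}
V.~Yu. Gubarev and P.~S. Kolesnikov,
\emph{Embedding of dendriform algebras into Rota--Baxter algebras},
Cent. Eur. J. Math. \textbf{11} (2013), 226--245.

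\bibitem[GK14]{GK14}
V.~Yu. Gubarev and P.~S. Kolesnikov,
\emph{Operads of decorated trees and their duals},
Comment. Math. Univ. Carolin. \textbf{55} (2014), 421--445. Numbering as in arXiv:1401.3534.

\bibitem[Kol17]{Kolesnikov}
P.~S. Kolesnikov,
\emph{Gr\"obner--Shirshov bases for replicated algebras},
arXiv:1706.08235 (2017).

\bibitem[LMRL26]{LMRL}
D.~Laplace Mermoud and V.~Roca i Lucio,
\emph{The algebraic structures of social organizations: the operad of cooperative games},
Algebr. Comb. \textbf{9} (2026), no.~4, 1067--1117. Numbering as in arXiv:2507.01969.

\bibitem[LV12]{LV}
J.-L. Loday and B.~Vallette,
\emph{Algebraic operads},
Grundlehren Math. Wiss. 346, Springer, 2012.

\bibitem[Owe64]{Owen64}
G.~Owen,
\emph{Tensor composition of nonnegative games},
in Advances in Game Theory, Ann. of Math. Stud. 52, Princeton University Press, 1964.

\bibitem[Owe72]{Owen72}
G.~Owen,
\emph{Multilinear extensions of games},
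Management Sci. \textbf{18} (1972), no.~5, P64--P79.

\bibitem[Sha64]{Shapley64}
L.~S. Shapley,
\emph{Solutions of compound simple games},
in Advances in Game Theory, Ann. of Math. Stud. 52, Princeton University Press, 1964.

\bibitem[Val07]{Vallette}
B.~Vallette,
\emph{Homology of generalized partition posets},
J. Pure Appl. Algebra \textbf{208} (2007), 699--725.

\bibitem[Val26]{Vallee}
M.~Vall\'ee,
\emph{The relative join operad and polyhedral products},
arXiv:2605.02440 (2026).

\end{thebibliography}

\end{document}
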